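# Marginals of M-convex Functions and Limit Laws of Matroid Bases

Claude

*Autonomous unpublished manuscript*

Keywords: discrete convex analysis, matroid, base polyhedron, log-concave measure

**Abstract**

Murota–Shioura (2001) proved that a positive definite quadratic form is M$^\natural$-convex exactly when the inverse of its coefficient matrix is a diagonally dominant M-matrix. A Gaussian measure with an M$^\natural$-convex exponent therefore has negatively correlated coordinates, and its marginals are of the same kind. We ask which properties of these marginals persist for nonquadratic functions, and find that in the limit only log-concavity does. Every log-concave density on $\mathbf R^d$ is a limit in total variation of coordinate marginals of uniform measures on base polytopes of growing dimension. This leads to a description of the limit laws of matroids. Intersect a uniformly random basis with $d$ disjoint subsets of the ground set, center the $d$ counts, and divide them by a common factor tending to infinity. We prove that a probability measure with a density arises as a limit in this way if and only if it is log-concave. The same holds for matroids representable over any prescribed field, whereas regular matroids yield only the Gaussian measures above.

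## 1 Introduction

The last $l$ variables of a convex function $f:\mathbf R^d\times\mathbf R^l\to\mathbf R\cup\{+\infty\}$ can be eliminated by minimization or by integration:
$$
(\mathcal Pf)(x)=\inf_w f(x,w),\qquad (\mathcal If)(x)=-\log\int_{\mathbf R^l}e^{-f(x,w)}\,dw. \tag{1.1}
$$
Both functions are convex, the second by a theorem of Prékopa [19]. For a positive definite quadratic form they differ only by a constant. In this paper we examine what integration does to the combinatorial structure of $f$. Equivalently, we study the marginals of the measure with density $e^{-f}$.

The structures in question come from discrete convex analysis [16, 17]. Let $\chi_i$ denote the $i$-th unit vector. A closed proper convex function $f$ on $\mathbf R^n$ is *M-convex* if it has the following property:

> **(M-EXC)** For $x,y\in\operatorname{dom}f$ and $i$ with $x_i>y_i$, there are $j$ with $x_j<y_j$ and $\alpha_0>0$ such that
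> $$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\qquad(0\le\alpha\le\alpha_0).$$

The coordinate sum is constant on the domain of such a function, and eliminating one variable by this relation gives an *M$^\natural$-convex* function. A closed proper convex function $g$ is *L$^\natural$-convex* if $(p_0,p)\mapsto g(p-p_0\mathbf 1)$ is submodular. The two classes are conjugate to each other, and stability under $\mathcal P$ is one of their basic properties.

Murota–Shioura [18] identified the quadratic members. A positive definite form $\frac12x^{\mathrm T}Ax$ is M$^\natural$-convex if and only if $B=A^{-1}$ satisfies
$$
b_{ij}\le0\quad(i\ne j),\qquad \sum_j b_{ij}\ge0\quad(\forall i). \tag{1.2}
$$
The matrix $B$ is the covariance matrix of the associated Gaussian measure. Thus, for Gaussian measures, the exchange property is a form of negative correlation, and it is preserved by $\mathcal I$.

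In the theory of matroids, on the other hand, the numbers of bases meeting given disjoint sets in given numbers of elements have been studied since Stanley [23]. For a random basis of a regular matroid, these intersection sizes have a covariance matrix satisfying (1.2) [4, 7], and they obey a central limit theorem [12, 15]. For general matroids, negative correlation fails [8, 22], although Huh–Schröter–Wang [13] showed that for a pair of elements it fails by at most a factor of two. What does hold in general is the complete log-concavity of the basis generating polynomial, proved by Anari–Oveis Gharan–Vinzant [3] and Brändén–Huh [5]. Covariance matrices of Laplacian form [2] and weights with an M-convex exponent [6] both occur in recent work on rounding and counting.

These facts suggest that the theorem of [18] might extend to all M-convex functions in an approximate form, for instance with (1.2) holding up to a constant factor in the semidefinite order. The aim of this paper is to determine exactly what extends.

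We show that the marginals are subject to no closed condition other than log-concavity. Every convex function $F$ with $\int e^{-F}=1$ is a limit of functions $\mathcal If$, where $f$ is constant on an M$^\natural$-convex polytope and the number of eliminated variables tends to infinity (Theorem 2.1 and Corollary 2.2). We also show that the covariance matrix of an M-convex function in $n$ variables can be a factor of order $n^{1/3}$ away from every matrix satisfying (1.2) (Theorem 2.4). By contrast, L$^\natural$-convexity is preserved by integration.

As for matroids, we characterize all limit laws with a density of the centered intersection sizes with $d$ fixed disjoint sets, under a common scaling factor that tends to infinity. They are exactly the log-concave measures, and all of them occur already for binary matroids (Corollary 4.2). Theorem 4.1 gives a sharper form that takes the means into account. It shows that, in this regime, the theorem of [3, 5] accounts for every restriction. For regular matroids the limit laws are exactly the Gaussian measures of [18]. One consequence is that, in a binary matroid, conditioning on a single element can raise the expected number of basis elements in a set avoiding that element by an arbitrarily large amount (Corollary 4.4).

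The construction uses a bipartite network. Each node on one side pours a random amount into the nodes on the other side, and a linear cost makes it fill them in a fixed order. If the first and last arcs have large capacity, the intermediate arcs are almost always all full or all empty. The node then acts as a coin whose outcome is either zero or a prescribed nonnegative vector, and this vector need not be an exchange direction.

Section 2 states the results on base polytopes, and Section 3 compares them with the quadratic and L$^\natural$-convex cases. Section 4 deals with matroids. The longer proofs are collected in Section 5.

## 2 Results

### 2.1 Definitions and Notation

Put $N=\{1,\dots,n\}$, and write $x(S)=\sum_{i\in S}x_i$ for $S\subseteq N$. A submodular function $\rho:2^N\to\mathbf R$ with $\rho(\emptyset)=0$ defines the *base polytope*
$$
\mathrm B(\rho)=\{x\in\mathbf R^n\mid x(S)\le\rho(S)\ (S\subseteq N),\ x(N)=\rho(N)\}.
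$$
We call it *full* if its dimension is $n-1$. Segments parallel to $\chi_i-\chi_j$ are base polytopes. So are Minkowski sums of base polytopes, and nonempty intersections of base polytopes with boxes [10]. The restriction of an affine function to a base polytope is M-convex [17].

For a full base polytope $P$ and $\theta\in\mathbf R^n$, let $\mu_{P,\theta}$ be the probability measure on $P$ whose density with respect to $(n-1)$-dimensional volume is proportional to $\exp(-\theta^{\mathrm T}x)$. The *$d$-marginal* of a measure is the law of its first $d$ coordinates.

Let $\mathcal F_d$ be the set of closed convex functions $F:\mathbf R^d\to\mathbf R\cup\{+\infty\}$ with $\int e^{-F}=1$, and let $\mu_F$ be the measure with density $e^{-F}$. These are the *log-concave* probability measures with a density. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

### 2.2 Marginals of Base Polytopes

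The $d$-marginal of the uniform measure $\mu_{P,\mathbf 0}$ is log-concave by Prékopa's theorem. Our first result is a converse.

**Theorem 2.1.** *For every $F\in\mathcal F_d$ there are full base polytopes $P_k\subseteq\mathbf R^{n_k}$, with $n_k\ge d+2$, such that the $d$-marginals of $\mu_{P_k,\mathbf 0}$ converge to $\mu_F$ in total variation. All moments converge as well.*

The support of each of these marginals is a coordinate projection of a base polytope, and hence is M$^\natural$-convex. It is the distribution of mass inside the support that is unrestricted.

**Corollary 2.2.** *For every $F\in\mathcal F_d$ there are polyhedral M$^\natural$-convex functions $f_k$, each constant on its effective domain, such that $\mathcal If_k\to F$ locally uniformly on the interior of $\operatorname{dom}F$.*

### 2.3 Covariance Matrices

Applying Theorem 2.1 to a quadratic function $F$ gives the following.

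**Corollary 2.3.** *Every positive definite $d\times d$ matrix is a limit of principal submatrices of covariance matrices of uniform measures on base polytopes.*

The departure from (1.2) can grow polynomially with the number of variables.

**Theorem 2.4.** *There is a constant $c>0$ such that, for infinitely many $n$, there are a full base polytope $P\subseteq\mathbf R^n$ and $\theta\in\mathbf R^n$ for which $x\sim\mu_{P,\theta}$ satisfies*
$$
\operatorname{Var}(x_1+x_2)\ge c\,n^{1/3}\operatorname{Var}(x_1-x_2). \tag{2.3}
$$
*In particular, if $\Sigma$ is the covariance matrix of $x$ and $B\preceq\Sigma\preceq\kappa B$ for a symmetric matrix $B$ with nonpositive off-diagonal entries and some $\kappa>0$, then $\kappa\ge c\,n^{1/3}$.*

We do not know whether the exponent $1/3$ is best possible.

## 3 Comparison Between L-convexity and M-convexity

The two statements below follow directly from known results. We record them to show which hypotheses prevent the phenomenon of Theorem 2.1.

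**Proposition 3.1.** *If $f$ is a positive definite quadratic M$^\natural$-convex form, then so is $\mathcal If$, up to an additive constant.*

*Proof.* The covariance matrix of a marginal is a principal submatrix of the original covariance matrix, and (1.2) passes to principal submatrices. Now apply [18, Theorems 2.7 and 2.14]. $\square$

**Proposition 3.2.** *If $g\in\mathcal F_{d+l}$ is L$^\natural$-convex, then $\mathcal Ig$ is L$^\natural$-convex.*

*Proof.* The function $\mathcal Ig$ is convex by [19]. It is closed by Fatou's lemma, since $e^{-g}$ decays exponentially. By translation invariance of the integral,
$$
\exp\bigl(-(\mathcal Ig)(p-p_0\mathbf 1)\bigr)=\int\exp\bigl(-g(p-p_0\mathbf 1,\,w-p_0\mathbf 1)\bigr)\,dw .
$$
The integrand is log-supermodular in $(p_0,p,w)$, and this property is preserved by integrating out variables [14]. $\square$

Thus the two conjugate classes, which behave alike under minimization, behave in opposite ways under integration. One is preserved, while the other generates all of $\mathcal F_d$ in the limit.

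## 4 Limit Laws of Matroid Bases

### 4.1 Characterization

A *marked matroid* is a matroid together with $d$ disjoint subsets $E_1,\dots,E_d$ of its ground set. The subsets need not cover the ground set. For a uniformly random basis $J$, put
$$
T=(|J\cap E_1|,\dots,|J\cap E_d|).
$$
A probability measure $\mu$ on $\mathbf R^d$ is a *limit law* of a class of matroids if there are marked matroids in the class, vectors $c^{(k)}\in\mathbf R^d$, and numbers $s_k\to\infty$ such that
$$
(T^{(k)}-c^{(k)})/s_k\ \longrightarrow\ \mu\quad\text{in distribution.} \tag{4.4}
$$
It is a limit law *with parameter* $m\in(0,+\infty]^d$ if the sequence can be chosen so that, in addition,
$$
\mathbb E\,T^{(k)}_i/s_k^2\ \longrightarrow\ m_i\qquad(i=1,\dots,d).
$$
We put $q_m(x)=\sum_i x_i^2/(2m_i)$, with the convention $1/\infty=0$.

**Theorem 4.1.** *Let $\mathbf K$ be a field, let $m\in(0,+\infty]^d$, and let $\mu$ be a probability measure on $\mathbf R^d$ with a density. The following are equivalent.*

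(a) *$\mu$ is a limit law of matroids with parameter $m$.*

(b) *$\mu$ is a limit law of $\mathbf K$-representable matroids with parameter $m$.*

(c) *$\mu$ has a density $\exp(-F-q_m)$ with $F$ closed and convex.*

**Corollary 4.2.** *A probability measure on $\mathbf R^d$ with a density is a limit law of matroids if and only if it is log-concave. For every field $\mathbf K$, the same is true of $\mathbf K$-representable matroids.*

Requiring representability over all fields changes the answer. The next statement is a consequence of the central limit theorem of [12, 15].

**Proposition 4.3.** *A probability measure on $\mathbf R^d$ with a density is a limit law of regular matroids if and only if it is Gaussian with a covariance matrix satisfying (1.2). Equivalently, it is a translate of a measure whose exponent is a positive definite quadratic M$^\natural$-convex form.*

### 4.2 Positive Correlation

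**Corollary 4.4.** *Let $\mathbf K$ be a field.*

(i) *For every positive definite $\Sigma\preceq I$ there are $\mathbf K$-representable marked matroids and $s_k\to\infty$ such that $\mathbb E\,T^{(k)}_i/s_k^2\to1$ for all $i$ and $\operatorname{Cov}(T^{(k)})/s_k^2\to\Sigma$.*

(ii) *The correlation coefficient of $|J\cap E_1|$ and $|J\cap E_2|$, for disjoint sets in a $\mathbf K$-representable matroid, can be arbitrarily close to $1$.*

(iii) *For every $R$ there are a $\mathbf K$-representable matroid, an element $e$ that is not a loop, and a set $S\not\ni e$ such that*
$$
\mathbb E\bigl[\,|J\cap S|\bigm| e\in J\,\bigr]\ \ge\ \mathbb E\,|J\cap S|+R .
$$

**Remark 4.5.** Suppose that the basis generating polynomial has no zeros when all its variables lie in a given open sector around the positive real axis. Then the total influence of one element on the others is bounded in terms of the angle of the sector alone [1]. By (iii), no sector has this property for all binary matroids. $\square$

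**Remark 4.6.** In our construction the unmarked elements carry most of the rank. We make no claim about the smallest matroids that achieve a given accuracy. $\square$

## 5 Proofs

We use the following fact, which combines [9, Proposition 2] with [21, Theorem 10.8].

**Lemma 5.1.** *Let $F_k\in\mathcal F_d$, and suppose that $\mu_{F_k}$ converges weakly to a probability measure $\mu$ with a density. Then $\mu=\mu_F$ for some $F\in\mathcal F_d$. The convergence holds in total variation and for all moments, and $F_k\to F$ locally uniformly on the interior of $\operatorname{dom}F$.*

### 5.1 Proofs for Base Polytopes

By a *zonotope* we mean a set
$$
z+\sum_{i,j}[0,a_{ij}]\,(\chi_i-\chi_j)
$$
with $z$ and $a_{ij}\ge0$ rational. A *truncated zonotope* is a nonempty intersection of a zonotope with a box whose bounds are rational or infinite. Both are base polytopes.

Let $\mathcal T_d$ be the set of $d$-marginals of the measures $\mu_{P,\theta}$, where $P$ is a full truncated zonotope in at least $d+2$ coordinates and $\theta_1=\dots=\theta_d=0$. The main step is to show that every $\mu_F$ lies in the weak closure of $\mathcal T_d$.

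#### 5.1.1 A Product Structure

Let $H=\{0,1,\dots,\ell+1\}$ be a set of *hubs*, and let $I$ be a finite set of *sites*. Each site $i$ has a nonnegative rational capacity vector $a_i\in\mathbf R^H$, and is *attached* to the hub $h$ if $a_{ih}>0$. We assume that every site is attached to hub $0$ and that every hub has a site attached to it. The attachment graph is then connected, so
$$
Z=\Bigl\{(u,-\xi)\in\mathbf R^H\times\mathbf R^I\Bigm| u=\sum_i y_i,\ \ \xi_i=y_i(H),\ \ \mathbf 0\le y_i\le a_i\Bigr\} \tag{5.5}
$$
is a full zonotope. We list the hubs $1,\dots,\ell$ as its first $\ell$ coordinates.

A *step* of the site $i$ is a pair $h<h'$ of hubs that are consecutive among those to which $i$ is attached. Let $\theta\in\mathbf R^H$ satisfy
$$
\theta_h<\theta_{h'}\quad\text{for every step }(h,h')\text{ of every site}, \tag{5.6}
$$
and extend $\theta$ by zero on $I$. Let $C$ be the cone generated by the vectors $\chi_{h'}-\chi_h$ of all steps. It has full dimension in the hyperplane $\{v\in\mathbf R^H\mid v(H)=0\}$. By (5.6), the function $\exp(-\theta^{\mathrm T}v)$ is integrable on $C$.

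For $0\le t\le a_i(H)$, let $y_i(t)$ be the vector obtained by filling the hubs in increasing order with the amount $t$:
$$
y_i(t)_h=\min\Bigl\{a_{ih},\ \max\Bigl\{0,\ t-\sum_{h'<h}a_{ih'}\Bigr\}\Bigr\}.
$$
Let $\mathbb P_0$ be the probability measure under which the variables $\xi_i$ $(i\in I)$ and $v$ are independent, with the following laws:

- $\xi_i$ has density proportional to $\exp(-\theta^{\mathrm T}y_i(t))$ on $[0,a_i(H)]$;
- $v$ has density proportional to $\exp(-\theta^{\mathrm T}v)$ on $C$.

Put
$$
u=\sum_i y_i(\xi_i)+v, \tag{5.7}
$$
and let $\mathcal E$ be the event that $(u,-\xi)\in Z$. We say that the site $i$ is *open* for its step $(h,h')$ if $a_{ih}/2\le y_i(\xi_i)_h<a_{ih}$. A site is open for at most one step.

The next lemma rests on the majorization inequalities familiar from the Gale–Ryser theorem [11].

**Lemma 5.2.**

(i) *The measure $\mu_{Z,\theta}$ is the law of $(u,-\xi)$ under $\mathbb P_0$ conditioned on $\mathcal E$.*

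(ii) *The event $\mathcal E$ occurs if $v$ is a sum, over the open sites $i$, of vectors $\tau_i(\chi_{h'}-\chi_h)$, where $(h,h')$ is the step for which $i$ is open and $0\le\tau_i\le\min\{a_{ih}/2,\,a_{ih'}\}$.*

*Proof.* (i) Suppose that $\mathbf 0\le y\le a_i$ and $y(H)=t$. For every $j$,
$$
\sum_{h\le j}y_h\le\min\Bigl\{t,\sum_{h\le j}a_{ih}\Bigr\}=\sum_{h\le j}y_i(t)_h .
$$
Hence $y-y_i(t)$ is a nonnegative combination of the vectors of the steps of $i$. It follows that every point of $Z$ has the form (5.7) with $v\in C$.

For fixed $\xi$, the map $v\mapsto u$ is a translation, so the change of variables from $(\xi,v)$ to $(\xi,u)$ preserves volume. Moreover,
$$
e^{-\theta^{\mathrm T}u}=e^{-\theta^{\mathrm T}v}\prod_i e^{-\theta^{\mathrm T}y_i(\xi_i)} .
$$
Thus the density of $(u,-\xi)$ under $\mathbb P_0$ is proportional to $e^{-\theta^{\mathrm T}u}$ on a set containing $Z$. This proves (i).

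(ii) If $i$ is open for $(h,h')$, then $y_i(\xi_i)_h\ge a_{ih}/2$ and $y_i(\xi_i)_{h'}=0$. Therefore $y_i(\xi_i)+\tau_i(\chi_{h'}-\chi_h)$ lies between $\mathbf 0$ and $a_i$ and has coordinate sum $\xi_i$. These vectors, together with $y_i(\xi_i)$ for the remaining sites, give a representation as in (5.5). $\square$

#### 5.1.2 Gaussian Limits

**Lemma 5.3.** *Let $W$ be a nonnegative rational matrix with $\ell\ge d$ rows, none of them zero. Suppose that each column has at most one nonzero entry in the first $d$ rows. Then the centered Gaussian measure with covariance $WW^{\mathrm T}$ is a weak limit of $\ell$-marginals of measures $\mu_{Z,\theta}$, where $Z$ is a full zonotope and $\theta_1=\dots=\theta_d=0$.*

*Proof.* Fix a positive integer $L$. For each column $w$ of $W$, take $k$ sites with capacity vector $(L,w,L)$. Put
$$
\theta_0=-1/L^2,\qquad\theta_h=0\quad(1\le h\le d),\qquad\theta_h=h/L^2\quad(d<h\le\ell+1).
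$$
No site is attached to two of the hubs $1,\dots,d$, so (5.6) holds.

We first let $k\to\infty$. The cone $C$ and the law of $v$ do not depend on $k$. For each step, the number of sites open for it tends to infinity in probability, by the law of large numbers. Hence any fixed $v\in C$ satisfies the condition of Lemma 5.2 (ii) with probability tending to one. Since $v$ is independent of $\xi$, dominated convergence gives $\mathbb P_0(\mathcal E)\to1$.

Let $\bar y_w\in\mathbf R^\ell$ be the restriction of $y_i(\xi_i)$ to the hubs $1,\dots,\ell$, for a site $i$ belonging to the column $w$. By (5.7) and the central limit theorem, the vector $(u_1,\dots,u_\ell)$, centered and multiplied by $2/\sqrt k$, converges under $\mathbb P_0$ to the centered Gaussian measure with covariance
$$
\Sigma_L=4\sum_w\operatorname{Cov}(\bar y_w).
$$
By Lemma 5.2 (i), the same holds under $\mu_{Z,\theta}$. Take $k$ to be a square, and replace the center by a rational vector within distance one of it. Then the translated and rescaled set $Z$ is again a zonotope, and the rescaled vector $\theta$ still vanishes in its first $d$ coordinates.

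We next let $L\to\infty$. We have $\theta^{\mathrm T}y_i(t)=O(1/L)$ uniformly in $t$, so $\xi_i$ is asymptotically uniform on $[0,\,2L+\mathbf 1^{\mathrm T}w]$. Now $\bar y_w=\mathbf 0$ when $\xi_i\le L$, and $\bar y_w=w$ when $\xi_i\ge L+\mathbf 1^{\mathrm T}w$. Each of these events has probability tending to $1/2$, and $\mathbf 0\le\bar y_w\le w$ always. Hence $4\operatorname{Cov}(\bar y_w)\to ww^{\mathrm T}$, and $\Sigma_L\to WW^{\mathrm T}$. A diagonal sequence completes the proof. $\square$

#### 5.1.3 Arbitrary Log-concave Limits

**Proposition 5.4.** *For every $F\in\mathcal F_d$, the measure $\mu_F$ lies in the weak closure of $\mathcal T_d$.*

*Proof.* [Case 1: uniform measure on a rational polytope] Let $D=\{x\in\mathbf R^d\mid Gx\le b\}$ be bounded with nonempty interior, where $G$ and $b$ are rational and $G$ has no zero row. Write $G=G^+-G^-$ with $G^\pm$ nonnegative and rational, and put
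$$
W=\begin{bmatrix}I&O\\ I&I\\ G^+&G^-\end{bmatrix}.
$$
For every rational $\sigma>0$, the matrix $\sigma W$ satisfies the hypotheses of Lemma 5.3. Choose a rational $R$ such that $|x_i|<R$ and $(Gx)_j>-R$ on $D$ for all $i$ and $j$. For rational $\eta>0$, define
$$
Q=[-R,R]^d\times[-\eta,\eta]^d\times\prod_j[-R,b_j],\qquad\Omega_\eta=\{\zeta\in\mathbf R^{2d}\mid W\zeta\in Q\}.
$$
In the variables $(x,z)$ given by $\zeta=(x,\,-x+\eta z)$, the set $\Omega_\eta$ becomes
$$
\{(x,z)\in[-R,R]^d\times[-1,1]^d\mid -R\mathbf 1\le Gx+\eta G^-z\le b\}. \tag{5.8}
$$
As $\eta\to0$, the indicator function of (5.8) converges almost everywhere to that of $D\times[-1,1]^d$. In particular, for small $\eta$ the set $\Omega_\eta$ is bounded and has positive volume.

Let $\zeta$ be a centered Gaussian vector with covariance $\sigma^2I$. The law of $W\zeta$ gives positive mass to $Q$. It gives no mass to the boundary of $Q$, because $W$ has no zero row. We may therefore condition the approximating measures of Lemma 5.3 on the event that their first $\ell$ coordinates lie in $Q$, and weak convergence is preserved.

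This conditioning replaces each zonotope by a truncated zonotope, which is full once the event has positive probability. Hence the weak closure of $\mathcal T_d$ contains the law of $(\zeta_1,\dots,\zeta_d)$ conditioned on $\zeta\in\Omega_\eta$. Letting $\sigma\to\infty$, we obtain the $d$-marginal of the uniform measure on $\Omega_\eta$. Letting $\eta\to0$, we obtain the uniform measure on $D$.

[Case 2: general $F$] Every convex body can be approximated in volume by rational polytopes. By Case 1, the uniform measure on any convex body in $\mathbf R^{d+l}$ lies in the weak closure of $\mathcal T_{d+l}$. Its $d$-marginal then lies in the weak closure of $\mathcal T_d$.

The level sets of $F$ are bounded. Hence, for large $l$, the set
$$
\{(x,w)\in\mathbf R^d\times\mathbf R^l\mid w\ge\mathbf 0,\ \mathbf 1^{\mathrm T}w\le1-F(x)/l\}
$$
is a convex body. The $d$-marginal of its uniform measure has density proportional to $\max\{0,1-F(x)/l\}^l$. This function is at most $e^{-F(x)}$ and converges to it as $l\to\infty$. Dominated convergence gives the claim. $\square$

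#### 5.1.4 Proofs of Theorem 2.1 and Corollary 2.2

We remove the linear term $\theta$ from a member of $\mathcal T_d$ by adding coordinates. Let $P$ be a full base polytope, and let $j>d$ be an index with $\theta_j\ne0$. For large $l$, replace $x_j$ by $l+1$ coordinates $w_0,\dots,w_l$ subject to
$$
w_0+\dots+w_l=x_j,\qquad\theta_jw_r\le\frac l{l+1}\quad(r=0,\dots,l).
$$
The resulting set is bounded. It is obtained from $P$ by regarding $x_j$ as $w_0$, adding sufficiently long segments in the directions $\pm(\chi_{w_r}-\chi_{w_0})$, and intersecting with a box. It is therefore a base polytope. Its fiber over $x\in P$ is an $l$-dimensional simplex of volume proportional to $(1-\theta_jx_j/l)^l$, and this quantity tends to $e^{-\theta_jx_j}$ uniformly on $P$.

Apply this operation to every $j$ with $\theta_j\ne0$. The first $d$ coordinates are untouched. Hence every member of $\mathcal T_d$ is a limit of $d$-marginals of uniform measures on full base polytopes. These marginals are log-concave and have densities, so Theorem 2.1 follows from Proposition 5.4 and Lemma 5.1.

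For Corollary 2.2, let $P_k'$ be $P_k$ with its last coordinate deleted. Let $f_k$ equal $\log\operatorname{vol}P_k'$ on $P_k'$ and $+\infty$ elsewhere. Then $f_k$ is M$^\natural$-convex, and $\exp(-\mathcal If_k)$ is the density of the $d$-marginal of $\mu_{P_k,\mathbf 0}$. Lemma 5.1 gives the locally uniform convergence. $\square$

#### 5.1.5 Proof of Theorem 2.4

In Section 5.1.1, take $\ell=2$ and $L^3$ sites, all with capacity vector $(L,1,1,L)$, and put $\theta_h=h/L$. Then $n=L^3+4$. All constants below are independent of $L$.

Since $0\le\theta^{\mathrm T}y_i(t)\le12$, the density of $\xi_i$ is within a constant factor of the uniform density on $[0,2L+2]$. Also,
$$
v=\sum_{h=0}^2\tau_h(\chi_{h+1}-\chi_h),
$$
where $\tau_0,\tau_1,\tau_2$ are independent exponential variables of mean $L$.

A site is open for each of the three steps with probability $\Omega(1/L)$. Hence, with probability tending to one, each step has $\Omega(L^2)$ open sites. Each open site can contribute an amount $1/2$ in Lemma 5.2 (ii). Thus $\mathbb P_0(\mathcal E)\to1$ as $L\to\infty$.

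The difference $y_i(\xi_i)_1-y_i(\xi_i)_2$ lies in $[0,1]$. It vanishes unless $L<\xi_i<L+2$, an event of probability $O(1/L)$. By (5.7), the variance of $u_1-u_2$ under $\mathbb P_0$ is $O(L^3/L+L^2)=O(L^2)$. Conditioning on $\mathcal E$ increases a variance by at most the factor $1/\mathbb P_0(\mathcal E)$, so the same bound holds under $\mu_{Z,\theta}$.

The sum $y_i(\xi_i)_1+y_i(\xi_i)_2$ lies in $[0,2]$, and takes each of the values $0$ and $2$ with probability bounded away from zero. By the Berry–Esseen theorem and the independence of $v$, there is $\delta>0$ such that, for large $L$, the variable $u_1+u_2$ falls in any given interval of length $\delta L^{3/2}$ with $\mathbb P_0$-probability at most $1/2$. After conditioning on $\mathcal E$, this probability is at most $2/3$. Hence $\operatorname{Var}(u_1+u_2)=\Omega(L^3)$ under $\mu_{Z,\theta}$, which proves (2.3).

For the last assertion, put $p=\chi_1+\chi_2$ and $p'=\chi_1-\chi_2$. Since $b_{12}\le0$,
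$$
p^{\mathrm T}\Sigma p\le\kappa\,p^{\mathrm T}Bp\le\kappa\,p'^{\mathrm T}Bp'\le\kappa\,p'^{\mathrm T}\Sigma p'. \qquad\square
$$

### 5.2 Proofs for Matroids

For a marked matroid, put $\varphi(y)=\mathbb E\prod_iy_i^{T_i}$. The theorem of [3, 5] states that the basis generating polynomial, and every nonzero polynomial obtained from it by repeated differentiation in nonnegative directions, is log-concave on the positive orthant. Set the variables in $E_i$ equal to $y_i$ and the others equal to one. It follows that each nonzero derivative $\partial^\beta\varphi$ is log-concave for $y>\mathbf 0$.

In particular, $y\mapsto\log\mathbb E\,y^{T_i}$ is concave. Its second derivative and its tangent line at $y=1$ give
$$
\operatorname{Var}T_i\le\mathbb E\,T_i,\qquad\mathbb E\,e^{t(T_i-\mathbb ET_i)}\le\exp\bigl((e^t-1-t)\,\mathbb E\,T_i\bigr)\quad(t\in\mathbf R). \tag{5.9}
$$

The implication (b) $\Rightarrow$ (a) of Theorem 4.1 is trivial. We prove (a) $\Rightarrow$ (c) and (c) $\Rightarrow$ (b).

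#### 5.2.1 Proof of (a) ⇒ (c) in Theorem 4.1

We omit the sequence index, and round the entries of $c$ to integers. The vector $X=(T-c)/s$ is tight. By (5.9),
$$
|c_i-\mathbb ET_i|=O\bigl(s+\sqrt{\mathbb ET_i}\bigr),
$$
so $c_i/s^2\to m_i>0$. Put $\gamma=\lceil s^{3/2}\rceil$ and $\beta_i=c_i-\gamma$. Then $\beta_i/c_i\to1$, and $T\ge\beta$ with probability tending to one. We condition on the event $T\ge\beta$.

Given $T=\alpha$, let $Y_1,\dots,Y_d$ be independent, where $Y_i$ has the beta density
$$
\frac{\alpha_i!}{(\alpha_i-\beta_i)!\,(\beta_i-1)!}\;y^{\alpha_i-\beta_i}(1-y)^{\beta_i-1}\qquad(0<y<1).
$$
Averaging over $\alpha$, we find that $Y$ has density proportional to
$$
\partial^\beta\varphi(y)\prod_i(1-y_i)^{\beta_i-1}\qquad(y\in(0,1)^d). \tag{5.10}
$$

Put $X_i'=(c_iY_i-\gamma)/s$. Given $T=\alpha$, the variable $Y_i$ has mean $(\alpha_i-\beta_i+1)/(\alpha_i+1)$ and variance at most $(\alpha_i-\beta_i+1)/(\alpha_i+1)^2$. Substitute $\alpha=c+sx$ with $x$ bounded, and use $c_i=\Omega(s^2)$. The conditional mean of $X'_i$ is then $x_i+O(s^{-1/2})$, and its conditional variance is $O(s^{-1/2})$. Hence $X'-X\to\mathbf 0$ in probability, and $X'$ converges in distribution to $\mu$.

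The first factor in (5.10) is log-concave. The second derivative of $(\beta_i-1)\log(1-y_i)$ is at most $-(\beta_i-1)$. Therefore $X'$ has a density $e^{-U}$ such that
$$
U(x)-\frac12\sum_i\frac{(\beta_i-1)s^2}{c_i^2}\,x_i^2
$$
is convex. The coefficient $(\beta_i-1)s^2/c_i^2$ tends to $1/m_i$.

By Lemma 5.1, $\mu$ has a density $e^{-U_\infty}$ with $U_\infty\in\mathcal F_d$, and $U\to U_\infty$ on the interior of $\operatorname{dom}U_\infty$. Thus $F=U_\infty-q_m$ is convex on this interior. The values of $U_\infty$ on the boundary of its domain are limits along segments from the interior, so $F$ is closed and convex on $\mathbf R^d$. $\square$

#### 5.2.2 Two Lemmas on Subspaces

For subspaces $V_1,\dots,V_n$ of a finite-dimensional vector space, put $V_S=\sum_{j\in S}V_j$. The function $\rho(S)=\dim V_S$ is submodular. We call $\mathrm B(\rho)$ the *polytope of the family* $(V_j)$, and always take $V_N$ as the ambient space. Direct sums of families correspond to Minkowski sums of their polytopes. In particular, the class of these polytopes is closed under multiplication by positive integers and under translation by nonnegative integer vectors.

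The first lemma uses the standard operations with generic subspaces.

**Lemma 5.5.** *Let $P$ be a truncated zonotope and let $\mathbf K_0$ be a prime field. There are a positive integer $t$ and an integer vector $z$ such that $tP+z$ is the polytope of a family of subspaces over $\mathbf K_0$.*

*Proof.* After scaling, we may assume that all data defining $P$ are integers. We first work over an infinite field, namely $\mathbf Q$ or the algebraic closure of the finite field $\mathbf K_0$.

The segment with endpoints $\chi_i$ and $\chi_j$ is the polytope of the family in which $V_i=V_j$ is a line and all other subspaces are zero. Taking direct sums, we obtain the zonotope, up to translation.

We impose the bounds of the box one at a time, omitting those that are already satisfied. Each intermediate polytope is nonempty, so it suffices to consider an integer bound $b$ on $x_j$ with $0\le b\le\dim V_j$. A generic $b$-dimensional subspace $V'\subseteq V_j$ satisfies
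$$
\dim(V_S+V')=\min\{\rho(S)+b,\ \rho(S\cup\{j\})\}\qquad(S\subseteq N).
$$
Replacing $V_j$ by $V'$ therefore gives the polytope $\mathrm B(\rho)\cap\{x_j\le b\}$. Passing to the quotient by $V'$ gives the rank function $\min\{\rho(S),\,\rho(S\cup\{j\})-b\}$, whose polytope is $(\mathrm B(\rho)\cap\{x_j\ge b\})-b\chi_j$.

If $\mathbf K_0$ is finite, the resulting subspaces are defined over an extension of some finite degree $e$. Regarding them as spaces over $\mathbf K_0$ multiplies $\rho$ by $e$. $\square$

The second lemma is a variant of the classical computation of the probability that a random square matrix over a finite field is invertible.

**Lemma 5.6.** *Fix $n\ge2$ and a field with $q$ elements. Let $V_1,\dots,V_n$ be subspaces with rank function $\rho$, and put $r=\rho(N)$. Let $\alpha\in\mathbf Z^n$ satisfy*
$$
\alpha(N)=r,\qquad\rho(S)-\alpha(S)\ge\Delta\quad(\emptyset\ne S\subsetneq N).
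$$
*For each $j$, choose $\alpha_j$ vectors uniformly from $V_j$, all choices being independent. As $\Delta\to\infty$, the probability that the chosen vectors form a basis tends to $\prod_{i\ge1}(1-q^{-i})>0$, uniformly in the subspaces and in $\alpha$.*

*Proof.* The inequality for $N\setminus\{j\}$ gives $\alpha_j\ge\Delta$. Put $t=\lfloor\Delta/2\rfloor$ and $\alpha'=\alpha-t\chi_1$. First choose $\alpha'_j$ vectors from each $V_j$.

A linear combination whose nonzero coefficients involve exactly the classes in $S$ is uniformly distributed on $V_S$. Hence the probability that these vectors are dependent is at most
$$
\sum_{S\ne\emptyset}q^{\alpha'(S)-\rho(S)}\le2^nq^{-t}.
$$

Next consider the nonzero linear functionals that vanish on $V_1$. Classify them by the set $S$ of indices $j$ such that they vanish on $V_j$, so that $1\in S\ne N$. There are at most $q^{r-\rho(S)}$ functionals with a given $S$. Each of them annihilates all the chosen vectors with probability $q^{-\alpha(N\setminus S)}$. The probability that at least one of these functionals does so is therefore at most
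$$
\sum_{1\in S\ne N}q^{\alpha(S)-\rho(S)}\le2^nq^{-\Delta}.
$$

Outside these two events, the quotient by the span of the chosen vectors has dimension $t$, and $V_1$ maps onto it. The remaining $t$ vectors are then uniform in this quotient. They complete a basis with probability $\prod_{i=1}^t(1-q^{-i})$. $\square$

#### 5.2.3 Proof of (c) ⇒ (b) in Theorem 4.1

It suffices to treat the prime field $\mathbf K_0$ of $\mathbf K$.

**Claim.** For every $\nu\in\mathcal T_d$, the probability measure proportional to $e^{-q_m}\nu$ is a limit law of $\mathbf K_0$-representable matroids with parameter $m$.

[Proof of Claim] Let $\nu$ be the $d$-marginal of $\mu_{P,\theta}$, where $P\subseteq\mathbf R^n$ is a full truncated zonotope. Take $t$ and $z$ from Lemma 5.5, and let $s\to\infty$ through multiples of $t$. Put
$$
c_j=\begin{cases}\lfloor m_js^2\rfloor&(j\le d,\ m_j<\infty),\\ s^3&(\text{otherwise}).\end{cases}
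$$
For large $s$, the integer vector $c-(s/t)z$ is nonnegative. Hence
$$
c+sP=(s/t)(tP+z)+\bigl(c-(s/t)z\bigr)
$$
is the polytope $\mathrm B(\rho)$ of a family $(V_j)$ over $\mathbf K_0$.

Choose positive rationals $\lambda_j$ with $|\log(\lambda_j/c_j)+\theta_j/s|\le s^{-2}$. For each $j$, choose a finite multiset $E_j$ of vectors of $V_j$, so that the sizes $|E_j|$ are proportional to the numbers $\lambda_j$. We do this as follows.

- If $\mathbf K_0$ is finite, $E_j$ contains every vector of $V_j$ equally often.
- If $\mathbf K_0=\mathbf Q$, the vectors are chosen generically, and $|E_j|\ge s\,\rho(N)^2$.

Consider the vector matroid on the disjoint union of $E_1,\dots,E_n$, with marked sets $E_1,\dots,E_d$.

For a nonnegative integer vector $\alpha$ with $\alpha(N)=\rho(N)$, draw $\alpha_j$ elements from each $E_j$, independently and uniformly with replacement. Let $\pi(\alpha)$ be the probability that the drawn vectors form a basis. A basis has no repeated element, so the number of bases with exactly $\alpha_j$ elements in each $E_j$ is
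$$
\pi(\alpha)\prod_j\frac{|E_j|^{\alpha_j}}{\alpha_j!}. \tag{5.11}
$$

Write $\alpha=c+sx$. We have $0\le\pi(\alpha)\le1$, and $\pi(\alpha)=0$ unless $x\in P$. Moreover, $\pi(\alpha)$ tends to a positive constant, uniformly for $x$ in compact subsets of the relative interior of $P$:

- Over a finite field, this follows from Lemma 5.6. Indeed, $P$ is full, so $\rho(S)-\alpha(S)=\Omega(s)$ on such a subset whenever $\emptyset\ne S\subsetneq N$.
- Over $\mathbf Q$, Rado's theorem [20] and genericity show that distinct drawn elements form a basis whenever $\alpha\in\mathrm B(\rho)$. Hence $\pi(\alpha)\ge1-1/s$.

For integers $u=O(s)$, since $c_j=\Omega(s^2)$,
$$
\log\frac{(c_j+u)!}{c_j!\;c_j^{\,u}}=\frac{u^2}{2c_j}+O(1/s).
$$
Consequently, up to a factor independent of $\alpha$, the product in (5.11) equals
$$
\exp\bigl(-\theta^{\mathrm T}x-q_m(x_1,\dots,x_d)+o(1)\bigr)
$$
uniformly for $x\in P$.

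The points $x$ range over a lattice of mesh $1/s$ in the hyperplane of $P$, and the relative boundary of $P$ has measure zero. By convergence of Riemann sums, the law of $x$ for a uniformly random basis converges to the probability measure proportional to $e^{-q_m}\mu_{P,\theta}$. Taking $d$-marginals gives (4.4) with the asserted limit. Finally, $T_i=c_i+O(s)$ for every basis, so $\mathbb ET_i/s^2\to m_i$. [End of Claim]

Now let $\mu$ satisfy (c). For large $R$, the restriction of $e^{-F}$ to the ball of radius $R$ can be normalized to a log-concave probability measure $\nu_R$. By Proposition 5.4, $\nu_R$ is a weak limit of members of $\mathcal T_d$.

The function $e^{-q_m}$ is positive, bounded and continuous, so multiplying by it and normalizing preserves weak convergence. By a diagonal argument, the set of limit laws of $\mathbf K_0$-representable matroids with parameter $m$ is weakly closed. By the Claim, this set contains the normalization of $e^{-q_m}\nu_R$. These measures converge to $\mu$ as $R\to\infty$. $\square$

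#### 5.2.4 Proofs of Corollaries 4.2 and 4.4

*Proof of Corollary 4.2.* A log-concave measure with a density satisfies condition (c) with $m=(\infty,\dots,\infty)$.

Conversely, suppose that (4.4) holds and that $\mu$ has a density. Pass to a subsequence along which $\mathbb ET_i/s^2\to m_i\in[0,\infty]$ for all $i$. If $m_i=0$, then $\operatorname{Var}(T_i/s)\to0$ by (5.9), and the $i$-th coordinate is constant under $\mu$. This is impossible, so Theorem 4.1 applies and $\mu$ is log-concave. $\square$

*Proof of Corollary 4.4.* (i) Since $\Sigma^{-1}\succeq I$, the centered Gaussian measure with covariance $\Sigma$ satisfies (c) with $m=\mathbf 1$. Take a sequence as in (b). By (5.9) with $t=\pm1/s$, the variables $(T_i-\mathbb ET_i)/s$ have bounded exponential moments. By tightness, $(c-\mathbb ET)/s$ is bounded. Hence the first two moments converge in (4.4).

(ii) Apply (i) with $d=2$, $\Sigma_{11}=\Sigma_{22}=1/2$ and $\Sigma_{12}=(1-\varepsilon)/2$, where $0<\varepsilon<1$.

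(iii) Let $\Sigma$ have diagonal entries $1/2$, entries $\Sigma_{1j}=\Sigma_{j1}=1/(3\sqrt{d-1})$ for $j\ge2$, and all other entries zero. Its eigenvalues lie in $[1/6,5/6]$. Put $S=E_2\cup\dots\cup E_d$. By (i),
$$
\frac{\operatorname{Cov}(T_1,|J\cap S|)}{\mathbb E\,T_1}\ \longrightarrow\ \frac{\sqrt{d-1}}3 .
$$
The left-hand side is the average of
$$
\mathbb E\bigl[\,|J\cap S|\bigm|e\in J\,\bigr]-\mathbb E\,|J\cap S|
$$
over the non-loops $e\in E_1$, with weights $\mathbb P(e\in J)/\mathbb ET_1$. It remains to choose $d$ large. $\square$

#### 5.2.5 Proof of Proposition 4.3

For a regular matroid, the basis generating polynomial has no zeros when all variables lie in the open upper half-plane [7]. Consequently $\varphi$ has the same property, each $T_i$ is distributed as a sum of independent Bernoulli variables, and distinct elements are negatively correlated [4]. Since $|J|$ is constant, $\operatorname{Cov}(T)$ satisfies (1.2).

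Suppose that (4.4) holds and that $\mu$ has a density. Then $\operatorname{Var}(T_i)/s^2$ is bounded, since otherwise the one-dimensional central limit theorem would contradict tightness. Along a subsequence, $\operatorname{Cov}(T)/s^2$ converges to a matrix $\Sigma$, and $(c-\mathbb ET)/s$ converges as well. We have $\Sigma\ne O$ because $\mu$ is not a point mass.

The theorem of Michelen–Sahasrabudhe [15] states that a sequence of random vectors of fixed dimension, whose generating polynomials have the above zero-free property, is asymptotically Gaussian whenever the largest variance tends to infinity and the covariance matrices divided by it converge. Hence $\mu$ is Gaussian with covariance $\Sigma$, and $\Sigma$ satisfies (1.2).

Conversely, let $B$ be a positive definite matrix satisfying (1.2). Take a direct sum of rank-one matroids, each consisting of two parallel elements, as follows.

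- For each $i<j$, use $\lfloor-4s^2b_{ij}\rfloor$ summands with one element in $E_i$ and the other in $E_j$.
- For each $i$, use $\lfloor4s^2\sum_jb_{ij}\rfloor$ summands with one element in $E_i$ and the other unmarked.

This matroid is regular, and $T$ is a sum of independent bounded vectors with $\operatorname{Cov}(T)/s^2\to B$. The central limit theorem gives the required limit law. The last assertion of the proposition follows from [18, Theorems 2.7 and 2.14]. $\square$
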